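\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\N}{{\cal N}}
\newcommand{\E}{{\mathbb{E}}}

\begin{document}

\title{A sharp quantitative Kamae-Weiss theorem for selectors of small density or small entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A selector of positive entropy extracts a non-normal subsequence from some normal sequence (Kamae 1973), and Takahashi (2011) proved an analogous statement for complexity rates.
We ask how large the loss must be.
Let the selector have density \(0<p<1\) and complexity rate \(h>0\), and define \(t\) by \(h=(1-p)H(t)/(1-t)\), where \(H\) is the binary entropy.
Assume \(t\leq 1/4\), which holds if \(p\leq 1/4\) or \(h\leq 1-p\).
We show that from some Martin-L\"of random sequence the selector extracts a subsequence of upper complexity rate at most \(1-\frac{t(1-p)}{p(1-t)}\), and we construct selectors for which this bound is exact.
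Under the same assumption, the same value is the optimal bound for normal sequences and Kamae entropy.
We also show that for complexity rates the formula fails at some \(t<1/2\).
\end{abstract}

\section{Introduction}
Let \(\Omega=\{0,1\}^{\mathbb N}\) and \(x_i^j=x_i\cdots x_j\).
For two sequences, or two strings of equal length, \(x/y\) is obtained from \(x\) by keeping the bits \(x_i\) with \(y_i=1\). We call \(y\) the selector.
A string \(u\) has length \(|u|\) and contains \(\|u\|\) ones.
Logarithms are binary, \(K\) is prefix complexity \cite{LV}, and \(H\) denotes both Shannon entropy and the binary entropy function.
The \emph{density} and the \emph{complexity rate} of \(y\) are the limits of \(\|y_1^n\|/n\) and \(K(y_1^n)/n\), when they exist.
We write \(\N\) for the normal sequences and \(\R\) for the Martin-L\"of random sequences of the fair coin.

Let \(V(y)\) be the set of stationary measures that are limits of the block frequencies of \(y_1^n\) along some sequence of lengths \(n\).
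With \(h(\mu)\) the entropy rate of \(\mu\), put
\[h(y)=\sup_{\mu\in V(y)}h(\mu),\qquad \underline h(y)=\inf_{\mu\in V(y)}h(\mu).\]
The first quantity is the Kamae entropy of \(y\).

\begin{theorem}[Kamae \cite{kamae}, Weiss \cite{weiss}]\label{KW}
A selector \(y\) of positive lower density satisfies \(x/y\in\N\) for all \(x\in\N\) if and only if \(h(y)=0\).
\end{theorem}

Motivated by a conjecture of van Lambalgen \cite{vL}, Takahashi \cite[Proposition 2]{T} obtained the following analogy.
Suppose that \(y\) has positive density, and a complexity rate equal to \(\lim_n-\frac1n\log P(y_1^n)\) for a computable measure \(P\).
Then this rate is zero if and only if \(K(x_1^n/y_1^n\mid y_1^n)/\|y_1^n\|\to1\) for every \(x\) of complexity rate one.

Neither statement says how much randomness a selector of given entropy must destroy.
One bound is easy. If \(y\) has density \(p\) and complexity rate \(h\), and \(x\) has rate one, then the rate of \(x/y\) drops by at most \(h/p\), because \(x\) is determined by \(y\), \(x/y\) and the unselected bits.
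We study the opposite bound, that is, the loss which \emph{every} such selector causes on some random \(x\).
As in Theorem~\ref{KW}, the loss has to be visible in \(x/y\) alone, so \(y\) is not given as a condition.

For \(0<p<1\) and \(0<h\leq H(p)\), define \(t=t(p,h)\in(0,p]\) and \(\rho(p,h)\) by
\begin{equation}\label{rho}
h=(1-p)\frac{H(t)}{1-t},\qquad \rho(p,h)=1-\frac{t(1-p)}{p(1-t)}.
\end{equation}
The solution \(t\) is unique since \(H(t)/(1-t)\) is strictly increasing. We have \(t\leq1/4\) if \(p\leq1/4\) or \(h\leq1-p\).
We show that for \(t\leq 1/4\) the optimal bound is \(\rho(p,h)\), both for complexity rates (Proposition~\ref{rate}) and for normal sequences (Proposition~\ref{normal}).
For fixed \(p\) and \(h\to0\), the unavoidable loss is therefore
\[1-\rho(p,h)\sim\frac{h}{p\log(1/h)}.\]
Both results come from an inequality that holds for all selectors (Proposition~\ref{point}).
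Proposition~\ref{fail} shows that \(1/4\) cannot be replaced by \(1/2\) in the result for complexity rates.

Bienvenu, Gimbert and Pulari \cite{BGP} give quantitative bounds for a different kind of selection, by finite automata that read \(x\).
Closer in method is the work of Greenberg, Miller, Shen and Westrick \cite{GMSW}, who determine how far a sequence of given complexity rate can be from \(\R\).
We use one of their results and a lifting theorem.

\begin{theorem}[{\cite[Theorem 1.7]{GMSW}}]\label{close}
Every sequence of complexity rate one agrees with an element of \(\R\) outside a set of density zero.
\end{theorem}

\begin{theorem}[{Kamae \cite{kamae}; see \cite[Theorem 1.3]{DW}}]\label{lift}
Let \(\xi\) be a stationary measure on \(\Omega\times\Omega\) whose first marginal is the fair coin measure and whose second marginal lies in \(V(y)\).
Then there is \(x\in\N\) such that the block frequencies of the pair \((x,y)\) converge to \(\xi\) along some sequence of lengths.
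\end{theorem}

\section{Results}
For \(0<t<1\) write \(\ell=-\log t\) and \(\ell'=-\log(1-t)\).
Let \(B_t\) be the Bernoulli measure with \(B_t(1)=t\). The randomness deficiency of a string \(u\) with respect to \(B_t\) is
\[d_t(u)=\ell\|u\|+\ell'(|u|-\|u\|)-K(u).\]
Our first result bounds the complexity of a subsequence by the deficiency of its selector. Put \(\delta_n=n^{2/3}\log n\).

\begin{proposition}\label{point}
There is a constant \(c\) with the following property. For every \(y\in\Omega\) there is \(x\in\Omega\) such that, for all \(n\geq2\) and \(0<t\leq1/4\),
\begin{equation}\label{main}
K(x_1^n)\geq n-c\delta_n,\qquad K(x_1^n/y_1^n)\leq \frac{d_t(y_1^n)}{\log(1/t)}+c\delta_n.
\end{equation}
If the error terms are relaxed to \(o(n)\), then \(x\) can be taken in \(\R\).
\end{proposition}

The proof needs three lemmas. Let
\[\varphi(\kappa,k)=\sup_{0<t\leq1/4}\frac{\kappa-k\ell'}{\ell}.\]
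Since \(\ell\geq2\), this function is nondecreasing and \(\frac12\)-Lipschitz in \(\kappa\).

The first lemma is the main step. Correlating a fair bit with \(y_i\) given the past of \(y\) is a classical device \cite{F,kamae}.
Here the direction of the correlation is chosen anew for each selected bit.

\begin{lemma}\label{couple}
Let \(Y\) be a random string of length \(b\) with exactly \(m\) ones.
It can be coupled with a uniform \(X\in\{0,1\}^b\) so that \(Z=X/Y\) is uniform on \(\{0,1\}^m\), \(Z\) is independent of \(Y\), and
\[H(Z\mid X)\geq\varphi(H(Y),b-m).\]
\end{lemma}
Proof)
Take independent fair bits \(X_1,\ldots,X_b,W_1,\ldots,W_m\), and generate \(Y\) from left to right.
Suppose that \(Y_1^{i-1}\) has \(j-1<m\) ones, and let \(q\) be the prescribed conditional probability of \(Y_i=1\).
Set \(Y_i=1\) with probability
\[\min(2q,1)\ \text{ if }X_i=W_j,\qquad (2q-1)^+\ \text{ if }X_i\neq W_j.\]
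After the \(m\)th one, write zeros. The two probabilities have average \(q\), so \(Y\) has the prescribed law.
Let \(\tau_1<\cdots<\tau_m\) be the positions of its ones, and let \(\tau_0=0\).
Given \(Y\), complementing \(W_j\) and all \(X_i\) with \(\tau_{j-1}<i\leq\tau_j\) preserves probabilities and changes only the \(j\)th bit of \(Z\).
Hence \(Z\) is uniform given \(Y\).

Fix \(t\leq 1/4\) and put \(g_j=\tau_j-\tau_{j-1}-1\). Then \(\sum_j g_j\leq b-m\), and
\[H(Y)=\sum_j H(g_j\mid\tau_1^{j-1}),\qquad H(Z\mid X)\geq\sum_j H(Z_j\mid X,\tau_1^{j-1}).\]
So it suffices to prove, conditionally on each value of \(\tau_1^{j-1}\), that
\begin{equation}\label{one}
H(g_j)\leq\ell H(Z_j\mid X)+\ell'\,\E g_j.
\end{equation}
Under this condition the bits of \(X\) up to \(\tau_{j-1}\) are independent of the rest of the construction.
We discard them, number the remaining positions from \(0\), and drop the index \(j\).

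Let \(\sigma_i=\Pr(g\geq i)\) and \(q_i=\Pr(g=i\mid g\geq i)\), for those \(i\) with \(\sigma_i>0\). Let
\[D(q)=q\ell+(1-q)\ell'-H(q)\geq0.\]
We have \(\sum\sigma_iq_i=1\), \(\sum\sigma_i(1-q_i)=\E g\) and \(\sum\sigma_iH(q_i)=H(g)\). Thus (\ref{one}) is equivalent to
\begin{equation}\label{two}
\ell\,(1-H(Z\mid X))\leq\sum_i\sigma_iD(q_i).
\end{equation}
Since \(g\) is bounded, there is a first index \(a\) with \(q_a>1/2\). Put \(\epsilon=1-q_a\) and \(\sigma'_i=\Pr(g\geq i\mid g>a)\), and let
\[D'=\sum_{i>a}\sigma_i'D(q_i),\qquad \eta=\sum_{i>a}\sigma'_i(q_i-\tfrac12)^+.\]
These sums are empty if \(\epsilon=0\). Otherwise \(\sum_{i>a}\sigma'_iq_i=1\), and so \(\eta\leq1/2\).

Before position \(a\) only a bit equal to \(W\) can be selected, and at position \(a\) such a bit is selected surely. So \(W=X_a\) implies \(Z=X_a\).
Now condition on \(X\) and on \(W\neq X_a\). Let \(\beta\) be the probability of reaching \(a\), and let \(e\) be the probability that the procedure, started at \(a+1\), selects a bit different from \(W\) (with \(e=0\) if \(\epsilon=0\)).
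Then
\[\Pr(Z\neq X_a\mid X)=\tfrac12(1-\beta)+\beta(1-e)\epsilon.\]
Given \(X_a\), the variables \(\beta\) and \(e\) depend on disjoint sets of bits and have means \(\sigma_a\) and \(\eta\).
Concavity of \(H\), applied to the points \(\frac12,\epsilon,0\), gives
\[H(Z\mid X)\geq1-\sigma_a+\sigma_a(1-\eta)H(\epsilon).\]
The right side of (\ref{two}) is at least \(\sigma_a(D(q_a)+\epsilon D')\). It therefore remains to show that
\begin{align*}
\Delta&:=D(q_a)+\epsilon D'-\ell+\ell(1-\eta)H(\epsilon)\\
&\phantom{:}=(\ell(1-\eta)-1)H(\epsilon)+\epsilon(D'-\ell+\ell')
\end{align*}
is nonnegative. This is clear if \(\epsilon=0\). Otherwise use \(\ell(1-\eta)\geq1\) and \(H(\epsilon)\geq2\epsilon\) to get
\begin{align*}
\Delta/\epsilon&\geq D'+\ell+\ell'-2-2\ell\eta\\
&=\sum_{i>a}\sigma'_i\bigl[D(q_i)+q_i(\ell+\ell'-2)-\ell(2q_i-1)^+\bigr].
\end{align*}
Here \(\ell+\ell'\geq\log(16/3)\), so the bracket is nonnegative when \(q_i\leq1/2\).
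When \(q_i>1/2\) it equals \(\ell+\ell'-H(q_i)-2q_i\). This is positive because \(\max_q(H(q)+2q)=\log5<\log(16/3)\).
\qed

Next we turn the uncertainty of \(Z\) given \(X\) into compressibility of \(Z\), by random coding.
The passage to individual strings, by enumerating the exceptions, follows \cite{BFNV,GMSW}.
A \emph{seed} for length \(b\) is a pair \(s=(s',s'')\) of elements of the field \(GF(2^b)\), written as \(2b\) bits.

\begin{lemma}\label{block}
Let \(b\geq2\), \(u\in\{0,1\}^b\), \(m=\|u\|\), and let \(w\) be any string.
For all but a fraction \(1/(2b)\) of the seeds \(s\), there is \(x\in\{0,1\}^b\) with
\begin{align*}
K(x\mid w,s)&\geq b-10\log b,\\
K(x/u\mid s)&\leq m-\varphi(K(u\mid w),b-m)+O(\log b).
\end{align*}
The implied constant is absolute.
\end{lemma}
Proof)
Let \(r\) be an integer with \(10\log b\leq r\leq m\).
For \(0\leq v<2^r\), regarded as a field element, let the codeword \(c_s(v)\) consist of the first \(m\) bits of \(s'v+s''\).
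For uniform \(s\), the codewords are uniform and pairwise independent.
Let
\[A_s=\{x\in\{0,1\}^b: K(x\mid w,s)<b-10\log b\},\]
so that \(|A_s|\leq 2^bb^{-10}\).
Say that \(s\) \emph{fails} for \(u'\) if every \(x\) for which \(x/u'\) is a codeword lies in \(A_s\).
Let \(F\) be the set of \(u'\in\{0,1\}^b\) with \(m\) ones for which more than a fraction \(1/(2b)\) of the seeds fail.
We claim that if \(F\neq\emptyset\), then
\begin{equation}\label{small}
\varphi(\log|F|,b-m)<m-r+2.
\end{equation}

Suppose not. Apply Lemma~\ref{couple} to \(Y\) uniform on \(F\), and let \(P\) be the law of \((X,Y,Z)\).
Let \(T=\{(x,z):P(z\mid x)\leq2^{r-m}\}\).
The pairs outside \(T\) contribute at most \(m-r\) to \(H(Z\mid X)\).
By concavity of the logarithm, the pairs in \(T\) contribute at most \(mP(T)+1\).
Since \(H(Z\mid X)\geq m-r+2\), we get \(P(T)\geq1/b\).

Now generate the triple in another way. Choose \(s\), \(Y\) and \(v\) uniformly and independently, set \(Z=c_s(v)\), and draw \(X\) from \(P(\cdot\mid Y,Z)\).
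The triple again has law \(P\), because \(Z\) is again uniform and independent of \(Y\).
We estimate \(\pi=\Pr(X\in A_s,\ (X,Z)\in T)\) from both sides.

Given \(Y=u'\) and \(s\), the probability of \(T\) is \(2^{-r}\sum_vP(T\mid Y=u',Z=c_s(v))\).
As a function of \(s\), it has mean \(P(T\mid Y=u')\) and variance at most \(2^{-r}\).
If \(s\) fails for \(u'\), then \(X\in A_s\) surely. Averaging over \(u'\in F\) gives
\[\pi\geq\frac{P(T)}{2b}-2^{-r/2}\geq\frac1{2b^2}-b^{-5}.\]

Given \(s\), the probability that \(X=x\) and \((X,Z)\in T\) is \(2^{-b}f_s(x)\), where by Bayes' formula
\[f_s(x)=\sum_v2^{m-r}P(c_s(v)\mid x)\,1_T(x,c_s(v)).\]
The summands are pairwise independent, lie in \([0,1]\), and have total mean at most \(1\). So \(\E_s f_s(x)^2\leq2\).
The Cauchy-Schwarz inequality gives \(\pi\leq\sqrt2\,b^{-5}\).
The two estimates contradict each other for \(b\geq2\), which proves (\ref{small}).

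The set \(F\) can be enumerated from \(w,b,m,r\). Hence \(u\in F\) implies \(K(u\mid w)\leq\log|F|+O(\log b)\), and so
\begin{equation}\label{inF}
\varphi(K(u\mid w),b-m)\leq m-r+O(\log b).
\end{equation}
Also \(\varphi(K(u\mid w),b-m)\leq m+O(\log b)\) for every \(u\), since \(\log\binom bm\leq m\ell+(b-m)\ell'\).
Take
\[r=\lceil m-\varphi(K(u\mid w),b-m)+c'\log b\rceil\]
with \(c'\) a large constant. Then \(r\geq10\log b\), and (\ref{inF}) is false.
If \(r\leq m\), it follows that \(u\notin F\). Each seed that does not fail gives an \(x\notin A_s\) such that \(x/u\) is a codeword, and then \(K(x/u\mid s)\leq r+O(\log b)\).
If \(r>m\), any \(x\notin A_s\) will do.
\qed

The blocks that we are going to concatenate must not share information.
To arrange this, we replace a string by a set of similar strings, as in \cite{HRSV}.

\begin{lemma}\label{clone}
Let \(\hat x,u\in\{0,1\}^b\) and let \(w,s\) be strings. There are a nonempty set \(C\subset\{0,1\}^b\) and a number \(j\) such that
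\[\log|C|\geq K(\hat x\mid w,s)+j-K(u\mid w)-O(\log b),\]
and every \(x\in C\) satisfies \(K(x/u\mid s)\leq K(\hat x/u\mid s)\) and \(K(u\mid x,w,s)\leq j\).
\end{lemma}
Proof)
Put \(j=K(u\mid\hat x,w,s)\), and let \(C\) be the set of all \(x\) that satisfy the last two inequalities.
It contains \(\hat x\) and can be enumerated from \(u,w,s\) and \(O(\log b)\) further bits.
Thus \(\log|C|\geq K(\hat x\mid u,w,s)-O(\log b)\). By symmetry of information,
\(K(\hat x\mid u,w,s)=K(\hat x\mid w,s)+j-K(u\mid w,s)+O(\log b)\).
Finally, \(K(u\mid w,s)\leq K(u\mid w)+O(1)\).
\qed

\medskip\noindent
Proof of Proposition~\ref{point})
Write \(y=u_1u_2\cdots\), using \(b\) blocks of length \(b\) for \(b=2,3,\ldots\) in turn.
Put \(b_i=|u_i|\), \(w_i=u_1\cdots u_{i-1}\) and \(\kappa_i=K(u_i\mid w_i)\).
By a union bound, there is a single seed for length \(b\) that works in Lemma~\ref{block} for all \(b\) pairs \((u_i,w_i)\) with \(b_i=b\).
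Let \(s_i\) be the seed chosen in this way for length \(b_i\).
Lemmas~\ref{block} and~\ref{clone} give sets \(C_i\) and numbers \(j_i\) with
\begin{equation}\label{size}
\log|C_i|\geq b_i+j_i-\kappa_i-O(\log b_i),
\end{equation}
such that every \(v\in C_i\) satisfies \(K(u_i\mid v,w_i,s_i)\leq j_i\) and, for all \(t\leq 1/4\),
\begin{equation}\label{piece}
K(v/u_i\mid s_i)\leq\frac{-\log B_t(u_i)-\kappa_i}{\ell}+O(\log b_i).
\end{equation}

Choose the \(i\)th block of \(x\) uniformly from \(C_i\), independently for different \(i\). For \(n=b_1+\cdots+b_k\), the inequality
\begin{equation}\label{indep}
K(x_1^n\mid y_1^n)\geq\sum_{i\leq k}\log|C_i|-k-1
\end{equation}
fails with probability at most \(2^{-k-1}\). Fix an \(x\) for which it holds for all \(k\geq1\).

We have \(b_k=O(n^{1/3})\) and \(k=O(n^{2/3})\), and the distinct seeds among \(s_1,\ldots,s_k\) have total length \(O(n^{2/3})\).
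Applying symmetry of information \(k\) times, and decoding \(y\) block by block, we obtain respectively
\begin{equation}\label{chain}
K(y_1^n)=\sum_{i\leq k}\kappa_i+O(\delta_n),\qquad K(y_1^n\mid x_1^n)\leq\sum_{i\leq k}j_i+O(\delta_n).
\end{equation}
By (\ref{size}), (\ref{indep}) and (\ref{chain}),
\[K(x_1^n)=K(y_1^n)+K(x_1^n\mid y_1^n)-K(y_1^n\mid x_1^n)+O(\log n)\geq n-O(\delta_n).\]
Summing (\ref{piece}) and adding a description of the seeds gives the second inequality of (\ref{main}).
For a length inside a block, comparison with the preceding block boundary adds an error \(O(n^{1/3})\).
This error is uniform in \(t\), because \(-\log B_t(y_1^n)\) increases with \(n\) and \(\ell\geq2\).

The sequence \(x\) has complexity rate one. By Theorem~\ref{close} it becomes an element of \(\R\) after a change on a set of density zero.
This alters \(o(n)\) bits of \(x_1^n/y_1^n\), and hence changes its complexity by \(o(n)\).
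\qed

We now show that the inequality is optimal. With \(t=t(p,h)\), put \(\alpha=p\rho(p,h)=(p-t)/(1-t)\). Then
\[p=\alpha+(1-\alpha)t,\qquad h=(1-\alpha)H(t).\]
Since relative entropy is nonnegative, it follows that
\begin{equation}\label{min}
\alpha\leq\frac{-p\log t'-(1-p)\log(1-t')-h}{\log(1/t')}\qquad(0<t'<1),
\end{equation}
with equality at \(t'=t\).

\begin{proposition}\label{rate}
Let \(0<p<1\) and \(0<h\leq H(p)\), and suppose that \(t(p,h)\leq1/4\).\\
(i) For every \(y\) of density \(p\) and complexity rate \(h\), there is \(x\in\R\) with
\[\limsup_n K(x_1^n/y_1^n)/\|y_1^n\|\leq\rho(p,h).\]
(ii) There is \(y\) of density \(p\) and complexity rate \(h\) such that every \(x\) of complexity rate one, and in particular every \(x\in\R\), satisfies
\[\liminf_n K(x_1^n/y_1^n)/\|y_1^n\|\geq\rho(p,h).\]
\end{proposition}
Proof)
(i) Apply Proposition~\ref{point} with \(t=t(p,h)\), and use the equality case of (\ref{min}).

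(ii) Cut the positions into intervals of lengths \(1,2,3,\ldots\), and call the first \(\lfloor\alpha k\rfloor\) positions of the \(k\)th interval \emph{fixed}.
Put \(y_i=1\) at the fixed positions, and draw the other bits according to \(B_t\).
The fixed positions up to \(n\) have a description of \(O(\sqrt n\log n)\) bits.
So almost surely \(y\) has density \(\alpha+(1-\alpha)t=p\) and complexity rate \((1-\alpha)H(t)=h\).

From \(x_1^n/y_1^n\), the fixed positions, and the number of ones of \(y\) in each interval, we can read off the bits of \(x_1^n\) at the fixed positions. Hence
\[K(x_1^n)\leq K(x_1^n/y_1^n)+(1-\alpha)n+O(\sqrt n\log n).\]
If \(x\) has rate one, this gives \(K(x_1^n/y_1^n)\geq\alpha n-o(n)\).
\qed

When \(p\) and \(t\) are computable, the selector in (ii) is drawn from a computable measure and almost surely satisfies the hypothesis of \cite[Proposition 2]{T}. So that hypothesis does not lead to a better bound.

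\begin{example}
Let \(p=1/2\) and \(h=\frac58H(\frac15)\approx0.451\), so that \(t=1/5\).
Every selector with these parameters lowers the complexity rate of some random sequence to \(3/4\) or less, and some such selector never lowers it further.
The easy bound \(1-h/p\) is about \(0.098\).
\end{example}

The algorithmic inequality also yields the optimal bound in the setting of Theorem~\ref{KW}.

\begin{proposition}\label{normal}
Let \(0<p<1\) and \(0<h\leq H(p)\), and suppose that \(t(p,h)\leq1/4\).\\
(i) If \(y\) has density \(p\) and \(h(y)=h\), then \(\inf_{x\in\N}\underline h(x/y)\leq\rho(p,h)\).\\
(ii) There is such a \(y\) with \(\underline h(x/y)\geq\rho(p,h)\) for all \(x\in\N\).
\end{proposition}
Proof)
(i) The set \(V(y)\) is compact and entropy is upper semicontinuous, so some \(\mu\in V(y)\) has entropy \(h\).
Let \(Y\) be a two-sided stationary process with law \(\mu\). Then \(\Pr(Y_1=1)=p\), and \(\E K(Y_1^N)=Nh+o(N)\) by block coding.

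Apply Proposition~\ref{point} to \(u000\cdots\) with \(t=t(p,h)\), and then Lemma~\ref{clone} with \(w,s\) empty.
For each \(u\in\{0,1\}^N\) we get \(C(u)\) and \(j(u)\) with
\[\log|C(u)|\geq N+j(u)-K(u)-o(N),\]
such that \(K(u\mid v)\leq j(u)\) and \(K(v/u)\leq d_t(u)/\ell+o(N)\) for all \(v\in C(u)\). The errors are uniform in \(u\).
Cut \(Y\) into blocks \(U_i\) of length \(N\). Given \(Y\), choose the blocks of \(X\) independently and uniformly from the sets \(C(U_i)\).
Conditional entropy is at most expected conditional complexity, so
\begin{align*}
H(X_1^{kN})&=H(Y_1^{kN})+H(X_1^{kN}\mid Y_1^{kN})-H(Y_1^{kN}\mid X_1^{kN})\\
&\geq kNh+k\,\E[\log|C(U_1)|-j(U_1)]\geq k(N-o(N)).
\end{align*}
By the equality case of (\ref{min}), \(\E K(X_1^N/Y_1^N)\leq\alpha N+o(N)\).

Let \(0<\epsilon<1/4\), take \(N\) large, and shift \((X,Y)\) by a uniform element of \(\{0,\ldots,N-1\}\).
The pair is now stationary, \(Y\) has law \(\mu\), the entropy rate of \(X\) is at least \(1-\epsilon\), and \(\E K(X_1^L/Y_1^L)\leq(\alpha+\epsilon)L\) for all large \(L\).

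We correct \(X\) to a fair coin process \(X'\).
Let \(\pi_i\geq1/2\) be the conditional probability of the likelier value of \(X_i\), given all earlier bits of \(X\).
When \(X_i\) takes that value, flip it with probability \(1-1/(2\pi_i)\), using fresh randomness.
The resulting bit \(X'_i\) is fair given the earlier bits of \(X\) and \(X'\).
Since \((q-\frac12)^2\leq1-H(q)\), a flip has probability \(\E(\pi_i-\frac12)\leq\sqrt\epsilon\).
Describing the flips, we find for a large \(L\) that
\[\E K((X')_1^L/Y_1^L)\leq\alpha'L,\qquad \alpha':=\alpha+2\epsilon+H(\sqrt\epsilon).\]

Apply Theorem~\ref{lift} to the law of \((X',Y)\), obtaining \(x\in\N\) and lengths \(n_i\).
After passing to a subsequence, the block frequencies of \(z_i=x_1^{n_i}/y_1^{n_i}\) converge to some \(\nu\in V(x/y)\).
There are \(L\) ways to align a partition of the positions into intervals of length \(L\).
One of them cuts \(z_i\) into pieces of length at most \(L\) whose complexities sum to at most \(\alpha'n_i+o(n_i)\).
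The complexity of a substring of \(z_i\) of length \(M\) is at most the sum of the complexities of the nonempty pieces it contains, plus \(O(L+\log M)\).
Each nonempty piece lies in at most \(M\) such substrings, and \(|z_i|=pn_i+o(n_i)\).
Since entropy is at most expected complexity, the \(M\)-block entropy of \(\nu\) is at most \(M\alpha'/p+O(L+\log M)\).
Thus \(h(\nu)\leq\alpha'/p\), and we let \(\epsilon\to0\).

(ii) Take the selector of Proposition~\ref{rate}(ii).
Almost surely \(V(y)\) has one element, the mixture of the point mass at \(111\cdots\) and \(B_t\) with weights \(\alpha\) and \(1-\alpha\). So \(h(y)=h\).
We may assume \(\alpha>0\).
The indicator of the fixed positions has density \(\alpha\) and Kamae entropy zero. By Theorem~\ref{KW}, the bits of any \(x\in\N\) at these positions form a normal sequence.
In \(x/y\) these bits fill intervals whose lengths tend to infinity and whose union has density \(\alpha/p\).
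Hence every \(\nu\in V(x/y)\) is a mixture of the fair coin measure, with weight \(\alpha/p\), and another stationary measure.
Entropy rate is affine, so \(h(\nu)\geq\alpha/p\).
\qed

One might expect the formula to hold for all \(p\leq1/2\). It does not.

\begin{proposition}\label{fail}
There are \(0<p<1/2\), \(h>0\), \(\rho'>\rho(p,h)\) and a selector \(y\) of density \(p\) and complexity rate \(h\), such that every \(x\) of complexity rate one satisfies
\[\liminf_nK(x_1^n/y_1^n)/\|y_1^n\|\geq\rho'.\]
In particular, Propositions~\ref{point} and~\ref{rate}(i) become false if \(1/4\) is replaced by \(1/2\).
\end{proposition}
Proof)
We use blocks in which the selector has \(L\) bits drawn from \(B_{2/3}\), followed by \(M\) ones.
The first task is to build a short code for \(x\) given the selected subsequence.

Let \(M=100s\), where \(s\) is a large integer. A \emph{change} in a string is a pair of adjacent unequal bits.
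Call a string \(v\) of length \(M\) \emph{regular} if, in each of its substrings of length at least \(s\), the proportion of changes among adjacent pairs lies in \([0.49,0.51]\).
Put \(A(v)=1\) if \(v\) is regular, and \(A(v)=1/100\) otherwise.
For large \(s\), Hoeffding's inequality shows that the mean of \(-\log A(v)\) over uniform \(v\) is at most \(1/2\).

Let \(L>M\), and write \([x']\) for the last \(M\) bits of \(x'\in\{0,1\}^L\).
For \(z\in\Omega\), \(x''\in\{0,1\}^M\) and \(0\leq m\leq L\), put
\[Q_z(x',x'',m)=4\,(2/3)^m(1/3)^{L-m}A([x'])A(x'')\]
if \(z_1^m\) is a subsequence of \(x'\) and \(x''=z_{m+1}^{m+M}\). Otherwise put \(Q_z=0\).
We claim that, for suitable \(s\) and \(L\), the total mass of \(Q_z\) is at most \(1\) for every \(z\).

Extend \(z\) to the left by zeros. For a string \(v\), define \(\Phi_m(v)\) from right to left, with a pointer starting at \(z_m\).
At a one of \(v\), write the bit under the pointer and move the pointer left. At a zero, write the complement of that bit.
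Then \(\Phi_m\) is a bijection of \(\{0,1\}^L\). By greedy matching, \(z_1^m\) is a subsequence of \(\Phi_m(v)\) if and only if \(\|v\|\geq m\).
Also \([\Phi_m(v)]=\Phi_m([v])\) and \((2/3)^m(1/3)^{L-m}=2^{m-\|v\|}B_{2/3}(v)\).
So the total mass is
\begin{equation}\label{mass}
4\sum_{m=0}^L A(z_{m+1}^{m+M})\,\E\bigl[g(m-\|V\|)\,A(\Phi_m(V))\bigr],
\end{equation}
where \(V\in\{0,1\}^M\) has law \(B_{2/3}\) and
\[g(i)=\sum_{j\geq0}2^{-j}\Pr(\mathrm{Bin}(L-M,2/3)=i+j)\qquad(i\in\mathbb Z).\]
We have \(\sum_ig(i)=2\), and \(\sum_i|g(i+1)-g(i)|\to0\) as \(L\to\infty\).
For fixed \(s\), (\ref{mass}) therefore equals \(4\sum_mg(m)a_m+o(1)\), uniformly in \(z\), where
\[a_m=A(z_{m+1}^{m+M})\,\E A(\Phi_m(V))\leq1\quad(0\leq m\leq L),\]
and \(a_m=0\) for other \(m\).

Call \(m\) \emph{special} if \(a_m>1/50\). We show that, for large \(s\), there are no special \(m'<m\) with \(s\leq m-m'\leq50s\).
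Indeed, if \(m'\) is special, then \(z_{m'+1}^{m'+M}\) is regular. So \(\zeta=z_{m'+1}^{m'+s}\) has a proportion \(\theta\geq0.49\) of changes.
Regard \(V\) as the end of a left-infinite Bernoulli sequence.
Between \(\zeta_i\) and \(\zeta_{i+1}\), the map \(\Phi_m\) inserts copies of the complement of \(\zeta_i\).
The numbers of copies are independent and geometric, have mean \(1/2\), and are nonzero with probability \(1/3\).
A nonempty insertion adds two changes if \(\zeta_i=\zeta_{i+1}\), and none otherwise.
By Chebyshev's inequality, with probability tending to one as \(s\to\infty\), the image of \(\zeta\) has a proportion
\[\frac{\theta+\frac23(1-\theta)}{3/2}+o(1)>0.55\]
of changes, and also \(\|V\|\geq50s\), so that this image lies inside \(\Phi_m(V)\).
The convergence is uniform in \(z,m,m'\).
For large \(s\), then, \(\Phi_m(V)\) is regular with probability at most \(1/100\), and \(m\) is not special.

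Fix such an \(s\). Any \(50s\) consecutive integers include at most \(s\) special ones, so the average of \(a_m\) over them is at most \(1/25\).
Using again that the variation of \(g\) tends to zero, we see that (\ref{mass}) is at most \(8/25+o(1)\). This proves the claim for large \(L\).

Put \(N=L+M\), \(p_*=(2L/3+M)/N\) and \(h_*=LH(2/3)/N\).
By continuity at \(1/2\), there is a rational \(t_1<1/2\) with
\begin{equation}\label{t1}
\frac{-p_*\log t_1-(1-p_*)\log(1-t_1)-h_*}{\log(1/t_1)}<1-h_*+\frac1N.
\end{equation}
Choose \(\gamma\), the reciprocal of an integer, so small that \(p=\gamma p_*+(1-\gamma)t_1<1/2\).
Build \(y\) in stages. At stage \(i\), append \(i\) blocks of the kind described at the start, and then \(iN(1/\gamma-1)\) bits drawn from \(B_{t_1}\).
Almost surely \(y\) has density \(p\) and complexity rate \(h=\gamma h_*+(1-\gamma)H(t_1)\), and the bits drawn from \(B_{2/3}\) have density \(2/3\). Fix such a \(y\).
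By (\ref{min}) with \(t'=t_1\), and by (\ref{t1}),
\[p\rho(p,h)<\gamma(1-h_*+1/N)=:p\rho'.\]

Let \(x\) have rate one. Let \(x_*\) be the part of \(x_1^n\) in the complete blocks, and let \(z_*\) be the subsequence selected from \(x_*\).
Then \(|x_*|=\gamma n+o(n)\) and \(K(x_*)\geq\gamma n-o(n)\).
In particular, the frequencies of the blocks of \(x_*\) tend to the uniform distribution on \(\{0,1\}^N\).
Given \(z_*\), encode these blocks one after another, each with the number \(m\) of bits selected from its first \(L\) positions.
Use the product of the weights \(Q_z\), where \(z\) is the unused part of \(z_*\) followed by zeros.
The average cost of a block is at most \(-2+LH(2/3)+1+o(1)\). Hence
\[K(x_*\mid z_*)\leq\gamma n(h_*-1/N)+o(n),\]
and so \(K(z_*)\geq p\rho'n-o(n)\).
Finally, \(z_*\) is obtained from \(x_1^n/y_1^n\) with \(O(\sqrt n\log n)\) further bits.
\qed

\section{Discussion}
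For \(t\leq1/4\), Propositions~\ref{rate} and~\ref{normal} show that the analogy proposed in \cite{T} extends to the size of the loss: complexity rates and normal sequences have the same optimal bound and a common extremal selector.
That selector puts all its entropy into sparse regions. There it spends about \(\log(1/t)\) bits on the position of each selected symbol, while a symbol can lose only one bit. This accounts for the factor \(\log(1/h)\).

The converse in \cite{T} takes \(x\) to be an arithmetic code of \(y\), which needs a computable measure and uses \(y\) as a condition. Proposition~\ref{point} needs neither.
Our upper bounds hold a fortiori for \(K(x_1^n/y_1^n\mid y_1^n)\), but we claim optimality only for unconditional complexity.

We have not determined the optimal bound for \(t>1/4\).
In that range Proposition~\ref{point}, used with the parameter \(1/4\), still gives a loss of at least \((h-(1-p)\log\frac43)/(2p)\).
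The supremum of the numbers that can replace \(1/4\) in Proposition~\ref{rate} lies in \([1/4,1/2)\), and we leave its value open.

\end{document}
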